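\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Edge statistics of the Gaussian $\beta$-ensemble with an arbitrary external source at high temperature}
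\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the largest particles of the Gaussian $\beta$-ensemble with a deterministic external source, that is, of Dyson Brownian motion started from an arbitrary configuration. The inverse temperature $\beta$ tends to zero, at any rate, as the number of particles grows. We determine all nonempty limits of the rescaled extreme point process for which the mean number of points above a level is finite and continuous in the level. Such a limit is either a Poisson process whose intensity is a mixture of exponentials, or a deterministic configuration perturbed by i.i.d.\ Gaussian variables. Convergence takes place if and only if an explicit function, obtained by solving the heat equation, converges. At a regular edge this gives Gumbel fluctuations with explicit constants and a high temperature form of the Baik--Ben Arous--P\'ech\'e transition.
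\end{abstract}

\section{Introduction}

The Gaussian $\beta$-ensemble is the law on $\R^n$ with density
\begin{equation}\label{GbE}
\frac1{Z_{n,\beta}}\,|\Delta_n(\lam)|^\beta e^{-\frac12\sum_j\lam_j^2},\qquad \Delta_n(\lam)=\prod_{i<j}(\lam_j-\lam_i).
\end{equation}
Its largest particle has Tracy--Widom fluctuations when $\beta>0$ is fixed \cite{RRV}, and Gumbel fluctuations when $\beta=0$. The \emph{high temperature} regime $\beta=\beta_n\to0$ is therefore where random matrix theory meets classical extreme value theory.

Allez and Dumaz \cite{AD} proved that the Tracy--Widom law becomes Gumbel as $\beta\to0$, and discussed the simultaneous limit heuristically. Dumaz and Labb\'e \cite{DL} obtained the full Poisson limit, again with $n\to\infty$ taken first. For the simultaneous limit, Pakzad \cite{Pak} proved Poisson statistics at the edge when $n\beta\log n\to0$, with the correlation function method of \cite{BP}. Lambert \cite{Lam} reached bounded $n\beta$ and more general potentials. For the bulk we refer to \cite{BP,NT}, and to \cite{DLP} for mesoscopic statistics when $n\beta\to\infty$. A point stressed in \cite{Pak} is that the edge limit is the one of independent Gaussian variables, although the two models are different.

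Our goal is to find out how far this coincidence goes. Independent Gaussian variables can be given arbitrary means $a_1\ge\dots\ge a_n$. The interacting counterpart is the Gaussian $\beta$-ensemble with \emph{external source} $a$, which is the law at time $1$ of Dyson Brownian motion
\begin{equation}\label{DBM}
\dd\lam_j=\dd B_j+\theta\sum_{i\ne j}\frac{\dd t}{\lam_j-\lam_i},\qquad \lam(0)=a,\qquad \theta:=\frac\beta2 .
\end{equation}
Other times are recovered by scaling. For $a=0$ this is \eqref{GbE}, and for $\beta=1,2,4$ it is the spectrum of $\operatorname{diag}(a)$ plus a Gaussian matrix. At fixed $\beta$, the edge has been studied for regular sources \cite{LY,AdH,AgH} and for finitely many spikes \cite{BBP,BV}. At high temperature, the global density is known when $n\beta$ has a finite limit \cite{CL,BCG}. The edge results of \cite{AD,DL,Pak,Lam} use either the stochastic Airy operator or the product form of the density, and a general source provides neither.

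We impose no condition on the source or on the rate at which $\beta\to0$. The answer is expressed through one deterministic function. With principal branches, put
\begin{equation}\label{profile}
U(x):=\frac1{\sqrt{2\pi}}\int_{\R+\ii}e^{-(y-x)^2/2}\prod_{j=1}^n(y-a_j)^{-\beta/2}\,\dd y,\qquad M(x)=M(x;a):=-\frac2{\pi\beta}\arg U(x).
\end{equation}
We shall see that $U$ has no real zero and that, for the continuous argument vanishing at $+\infty$, the function $M$ decreases from $n$ to $0$. We call it the \emph{profile}.

We write $N(x):=\#\{j:\lam_j>x\}$, and $\Phi$ for the standard Gaussian distribution function. Point processes are said to converge if their numbers of points in any finite family of half-lines $(u,\infty)$ converge jointly in law. Our main result is the following.

\begin{Th}\label{main}
Let $\beta=\beta_n>0$ tend to $0$. For each $n$, let $(\lam_1,\dots,\lam_n)$ be the Gaussian $\beta$-ensemble with an arbitrary deterministic source $a=a^{(n)}$. Given $b_n\in\R$ and $\ell_n>0$, set
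\[
\cP_n:=\sum_{j=1}^n\delta_{(\lam_j-b_n)/\ell_n}.
\]
Let $H:\R\to[0,\infty)$ be continuous, not identically zero, with $H(+\infty)=0$. Then $\cP_n$ converges to a point process $\cP$ with $\E\cP((u,\infty))=H(u)$ for all $u$ if and only if
\[
M(b_n+\ell_nu)\xrightarrow[n\to\infty]{}H(u)\qquad\text{for all }u\in\R .
\]
In this case, exactly one of the following holds.
\begin{itemize}
\item $H(u)=\int_{(0,\infty)}e^{-vu}\varrho(\dd v)$ for a positive measure $\varrho$, and $\cP$ is the Poisson point process with intensity $-H'(u)\dd u$.
\item $H(u)=\sum_j\Phi\big((\alpha_j-u)/\varsigma\big)$ for some $\varsigma>0$ and a finite or countable family of reals $(\alpha_j)$, and $\cP$ has the law of $\sum_j\delta_{\alpha_j+\varsigma g_j}$, with $(g_j)$ i.i.d.\ standard Gaussian.
\end{itemize}
\end{Th}

These are exactly the limits of this kind for independent Gaussian variables with arbitrary means (Remark \ref{all}). The interaction changes the centering, the scale and the domains of attraction, all of which are encoded in $M$, but it creates no new limit.

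Our second result describes the count above an arbitrary level, and hence each of the largest particles, without assuming that a scaling limit exists. Let $p_j(x)$ be the amount by which the profile at $x$ drops when $a_j$ is deleted from the source:
\[
p_j(x):=M(x;a)-M\big(x;(a_i)_{i\ne j}\big).
\]

\begin{Th}\label{count}
Let $\beta_n\to0$ and let the sources be arbitrary. Let $(x_n)$ be such that $M(x_n)\to m\in[0,\infty]$.
\begin{itemize}
\item If $m=\infty$, then $N(x_n)\to\infty$ in probability.
\item If $m<\infty$, each sequence $(p_j(x_n))_n$ is bounded. Along any subsequence on which they all converge, their limits satisfy $1\ge p_1\ge p_2\ge\dots\ge0$ and $\sum_jp_j\le m$, and
\[
N(x_n)\xrightarrow{\text{law}}\sum_j\operatorname{Bernoulli}(p_j)+\operatorname{Poisson}\Big(m-\sum_jp_j\Big),
\]
with independent summands.
\end{itemize}
\end{Th}

Thus, for $m<\infty$, the count is asymptotically Poisson if and only if deleting the largest entry of the source changes $M(x_n)$ by $o(1)$. For ensembles with a product weight, Nikeghbali \cite{Nik} has recently shown that $N(x)$ is exactly a sum of independent Bernoulli variables for every $\beta$. That result does not include a source, and we do not use it.

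At a regular edge the profile can be computed. Fix a number $r\ge0$ of spikes and let $\mu=\theta\sum_{j>r}\delta_{a_j}$. Define $y_c>a_{r+1}$, $x_c$, $\kappa$ and $\zeta$ by
\[
\int\frac{\mu(\dd\lam)}{(y_c-\lam)^2}=1,\quad x_c=y_c+\int\frac{\mu(\dd\lam)}{y_c-\lam},\quad \kappa^3=\int\frac{\mu(\dd\lam)}{(y_c-\lam)^3},\quad \zeta^3=\frac34\log\frac1{\pi\beta}.
\]

\begin{cor}\label{BBPcor}
Assume that $\beta_n\to0$, that $\kappa(y_c-a_{r+1})/\zeta^4\to\infty$, and that
\[
\sqrt{2\zeta}\,\big(\kappa(a_j-y_c)-\zeta\big)\longrightarrow\alpha_j\in[-\infty,\infty],\qquad 1\le j\le r .
\]
Set $b_n=x_c+\kappa\zeta^2$ and $\ell_n=\kappa/(2\zeta)$. Then for every $u\in\R$,
\[
\p\big(\lam_{\max}\le b_n+\ell_nu\big)\longrightarrow\exp(-e^{-u})\prod_{j=1}^r\Phi(-\alpha_j).
\]
If $r=0$, or if all $\alpha_j=-\infty$, then $\cP_n$ converges to the Poisson process with intensity $e^{-u}\dd u$.
\end{cor}

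A spike therefore detaches at $y_c+\zeta/\kappa$. The distance from this point to the classical threshold $y_c$ is much larger than the width of the transition.

\begin{rmk}
For $a=0$ all the $p_j(x)$ are equal, so their limits vanish. Theorem \ref{count} then gives $\sup_x|\p(\lam_{\max}\le x)-e^{-M(x)}|\to0$ whenever $\beta\to0$. Here $U$ is given by a parabolic cylinder function. For bounded $n\beta$, its classical asymptotics give
\[
M(x)\sim\frac{n\,x^{n\beta-1}e^{-x^2/2}}{\sqrt{2\pi}\,\Gamma(1+n\beta/2)},\qquad x\to+\infty,
\]
and we recover the Gumbel limits of \cite{Pak,Lam} for \eqref{GbE}. When $n\beta/\log^4(1/\beta)\to\infty$, Corollary \ref{BBPcor} applies with $x_c=\sqrt{2n\beta}$ and $\kappa=(n\beta/2)^{-1/6}$, and the constants agree with those of the iterated limit in \cite{AD,DL}. We do not treat windows lying below a diverging number of particles, such as the homogeneous regime of \cite{Pak}.
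\end{rmk}

\begin{rmk}\label{all}
Every limit listed in Theorem \ref{main} occurs. Indeed, for a fixed source, $M(x)\to\sum_j\Phi(a_j-x)$ as $\beta\to0$, and the particles become independent. By taking $\beta_n$ small enough, we see that the theorem also holds at $\beta=0$ with this profile, and that it suffices to give examples there. Take $b_n=0$. The second type comes from $a_j=\alpha_j/\varsigma$ and $\ell_n=1/\varsigma$. A finite sum $\sum_iw_ie^{-v_iu}$ comes from $\lfloor w_i/\Phi(-v_i/\ell_n)\rfloor$ entries at $-v_i/\ell_n$, with $\ell_n\to0$ slowly. Unused entries are placed far to the left, and a general $\varrho$ follows by a diagonal argument. Such intensities are familiar for independent particles, see \cite{RA}.
\end{rmk}

Our main tool is an exact formula for trigonometric analogues of the factorial moments of $N(x)$, valid for any source (Proposition \ref{tool}). It expresses a self-duality of \eqref{DBM}. The kernel identity behind it is classical, and underlies the dualities for characteristic polynomials of \cite{Des,DesL}. The use of $q$-deformed factorial moments and nested contours is borrowed from exclusion processes \cite{Sch,BCS}, and the integrals are of Dotsenko--Fateev type \cite{DF}. The function $U$ is the Cole--Hopf solution of the mean-field equation studied in \cite{CL,ABG}, and it can also be read through the Markov--Krein transform \cite{MP}. What we show is that this macroscopic object is accurate down to the last particle.

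Two difficulties have to be overcome. First, the source is arbitrary, so the steepest descent analysis must rest on inequalities valid for every measure. Second, the formula carries the weight $\prod_j|x-\lam_j|^{-\beta/2}$, which need not be concentrated when $\beta\log n$ is large. We deal with this by running the dynamics until just before the final time, and showing that the relevant ratios of integrals have not moved.

Section \ref{sec2} contains the exact formula, the properties of the profile and the estimates on the contour. In Section \ref{sec3} we evaluate the integrals, remove the weight and prove the results stated above.

\section{The model with external source}\label{sec2}

\subsection{Background and preliminaries}

In any number of variables, let
\[
\cA_y:=\frac12\sum_l\partial_l^2+\theta\sum_{l<l'}\frac{\partial_l-\partial_{l'}}{y_l-y_{l'}}
\]
be the generator of \eqref{DBM}. A dot denotes the bilinear product of complex vectors. We use the following facts on Dyson Brownian motion, which is the radial Dunkl process of type $A$.

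\begin{Th}[\cite{CL,Dem,Ros,RV}]\label{known}
Let $\theta>0$. Equation \eqref{DBM} with $k$ particles has a unique strong ordered solution from every $\bx=(x_1\ge\dots\ge x_k)$. At time $\tau>0$ its particles, listed in uniformly random order, have density $|\Delta_k(y)|^{2\theta}g_\tau(\bx,y)$, where
\[
g_\tau(\bx,y)=Z_{k,\beta}^{-1}\,\tau^{-\frac k2-\frac{\theta k(k-1)}2}\,e^{-(\bx\cdot\bx+y\cdot y)/2\tau}\,\cB(\bx/\tau,y).
\]
The multivariate Bessel function has the form $\cB(\bx,y)=\int e^{v\cdot y}\rho_{\bx}(\dd v)$, where $\rho_{\bx}$ is a permutation invariant probability measure on the convex hull of the permutations of $\bx$. Moreover $\cB(c\bx,y)=\cB(cy,\bx)$ for scalar $c$, $\cA_y\cB=\frac12|\bx|^2\cB$ and $\partial_\tau g_\tau=\cA_yg_\tau$.
\end{Th}

In particular, adding $c$ to every coordinate of $\bx$ multiplies $\cB$ by $e^{c\sum_ly_l}$. Let $\cB_0(\xi,y)$ be the average of $e^{v\cdot y}$ over the permutations $v$ of $\xi$.

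\begin{lem}\label{bessel}
For $\xi\in[0,\Xi]^k$ and $y\in\C^k$, both $|\cB(\xi,y)|$ and $|\cB_0(\xi,y)|$ are at most $e^{\Xi\sum_l(\Re y_l)_+}$, and
\[
|\cB(\xi,y)-\cB_0(\xi,y)|\le C_{k,\Xi}\sqrt\theta\,|y|\,e^{\Xi\sum_l(\Re y_l)_+}.
\]
\end{lem}

\begin{proof}
The first claim is clear. The eigenvalue equation at $y=0$ reads
\[
\int(|\xi|^2-|v|^2)\rho_\xi(\dd v)=\theta\sum_{l<l'}\int(v_l-v_{l'})^2\rho_\xi(\dd v)\le C\theta .
\]
The vertices of the hull all have norm $|\xi|$, so the squared distance from $v$ to the nearest vertex is at most $|\xi|^2-|v|^2$. It remains to write $\cB(\xi,y)=\int\cB_0(v,y)\rho_\xi(\dd v)$ and to apply the mean value inequality in $v$.
\end{proof}

\subsection{Contour integrals and moments of the counting function}

For $\lam\in\R^n$ and $y\notin\R$, let $\psi(y;\lam):=\prod_j(y-\lam_j)^{-\theta}$. Its boundary values are
\[
\psi(x\pm\ii0)=|\psi(x)|e^{\mp\ii\pi\theta N(x)}.
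\]
Given $\bx\in\R^k$, signs $\eps\in\{\pm1\}^k$ and heights $0<\eta_1<\dots<\eta_k$, define
\[
I^\eps_\tau(\bx;\lam):=\int_{\R+\ii\eps_1\eta_1}\!\!\cdots\int_{\R+\ii\eps_k\eta_k}g_\tau(\bx,y)\prod_{l<l'}(y_{l'}-y_l)^{2\theta}\prod_l\psi(y_l;\lam)\,\dd y_l,
\]
with principal branches, and for $0<\theta<1$,
\[
Q_\tau(\bx;\lam):=\sum_\eps\Big(\prod_l\frac{-\eps_l}{2\ii\sin\pi\theta}\Big)I^\eps_\tau(\bx;\lam).
\]
These quantities do not depend on the heights. We write $I^+$ when all signs are $+$, and $U_\tau(z;\lam)$ for $I^+$ when $k=1$. The latter is entire in $z$, and the function $U$ of \eqref{profile} is $U_1(\cdot\,;a)$. Finally, set $[m]:=\sin(\pi\theta m)/\sin(\pi\theta)$ and $[k]!:=[1]\cdots[k]$.

\begin{Prop}\label{tool}
Let $2k\theta<1$ and $x_1\ge\dots\ge x_k$, and let $\lam(t)$ solve \eqref{DBM} from any $\lam$. Then $I^\eps_{\tau-t}(\bx;\lam(t))$ is a martingale for $0\le t<\tau$, with differential $\nabla_\lam I^\eps\cdot\dd B$. If $\psi$ and $N$ are evaluated on $\lam(\tau)$, then
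\begin{equation}\label{duality}
\E\prod_{l=1}^k|\psi(x_l)|\,[N(x_l)-l+1]=\frac{k!}{[k]!}\,Q_\tau(\bx;\lam).
\end{equation}
Moreover $\E\psi(x+\ii0)=U_\tau(x;\lam)$, and if $\sum_l\eps_l=0$,
\begin{equation}\label{absmom}
I^\eps_\tau(x,\dots,x;\lam)=(1+O_k(\theta))\,\E|\psi(x)|^k .
\end{equation}
\end{Prop}

\begin{proof}
Let $\Psi=\prod_l\psi(y_l;\lam)$ and $r_{lj}=(y_l-\lam_j)^{-1}$. Direct differentiation gives
\[
\frac{\cA_\lam\Psi}\Psi=\frac{\theta(\theta+1)}2\sum_{l,j}r_{lj}^2+\theta^2\sum_j\sum_{l<l'}r_{lj}r_{l'j}+\theta^2\sum_l\sum_{j<j'}r_{lj}r_{lj'}=\frac{\cA_y\Psi}\Psi .
\]
With $W=\prod_{l<l'}(y_{l'}-y_l)^{2\theta}$, we have $\cA_y=\frac1{2W}\sum_l\partial_lW\partial_l$. Integration by parts along the lines then yields $\partial_\tau I^\eps=\cA_\lam I^\eps$. The function $I^\eps$ is smooth and symmetric in $\lam$, with bounded derivatives locally uniformly in $\tau>0$. It\^o's formula gives the first claim.

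It remains to compute the limit of $\E I^\eps_\delta(\bx;\lam(\tau-\delta))$ as $\delta\to0$. The particles are almost surely distinct at a given positive time, so we may let the heights tend to $0$. Put
\begin{equation}\label{cl}
c_l:=\#\{l'<l:\Re y_{l'}>\Re y_l\}.
\end{equation}
We obtain
\[
I^\eps_\delta=\int_{\R^k}|\Delta_k|^{2\theta}g_\delta(\bx,y)\prod_l|\psi(y_l)|\,e^{-\ii\pi\theta\eps_l(N(y_l)-2c_l)}\,\dd y,
\]
and the same formula for $Q_\delta$ with the exponential replaced by $[N(y_l)-2c_l]$.

Let $y_{(1)}>\dots>y_{(k)}$ be the ordered values. Under a uniformly random labelling, the numbers \eqref{cl} attached to $y_{(1)},\dots,y_{(k)}$ are independent, and the $l$-th is uniform on $\{0,\dots,l-1\}$. Since $\sum_{c=0}^{l-1}[m-2c]=[l]\,[m-l+1]$,
\begin{equation}\label{sym}
\prod_l[N(y_l)-2c_l]\quad\text{has symmetrization}\quad\frac{[k]!}{k!}\prod_l[N(y_{(l)})-l+1].
\end{equation}

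For $t$ near $\tau$, the density of $\lam(t)$ has a Gaussian upper bound by Theorem \ref{known}. As $2k\theta<1$, H\"older's inequality shows that $\prod_l|\psi(y_l;\lam(t))|$ is bounded in $L^2$, uniformly in such $t$ and in $y\in\R^k$. The expectations of the products above are thus bounded and continuous in $(t,y)$ on each closed chamber. Finally, $|\Delta_k|^{2\theta}g_\delta(\bx,\cdot)$ is a symmetric probability density which concentrates on the permutations of $\bx$. The three identities follow. In \eqref{absmom}, the factor $1+O_k(\theta)$ is the average of $e^{2\ii\pi\theta\sum_l\eps_lc_l}$ over the labellings.
\end{proof}

\subsection{The profile}

\begin{lem}\label{prof}
Let $0<\theta<1$. The function $U_\tau(\cdot\,;\lam)$ has no zero in $\{\Im z\ge0\}$. The function $M_\tau(x;\lam):=-(\pi\theta)^{-1}\arg U_\tau(x;\lam)$, normalized to vanish at $+\infty$, is smooth in $(\tau,x,\lam)$ and nonincreasing in $x$, from $n$ to $0$. If $\tau\to0$ and $\lam$ tends to a configuration $\lam^0$ whose entries are distinct and different from $x$, then $M_\tau(x;\lam)\to\#\{j:\lam^0_j>x\}$.
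\end{lem}

\begin{proof}
For the first two claims we may take $\tau=1$. Let $V_j(z)$ be the integral defining $U$, with an extra factor $(y-\lam_j)^{-1}$. Integrating on $z+\ii+\R$ shows that $U\sim z^{-n\theta}$ and $V_j\sim z^{-n\theta-1}$ as $z\to\infty$ in the closed upper half-plane. We also have
\[
U'=-\theta\sum_jV_j,\qquad V_j'=U+(\lam_j-z)V_j .
\]
For $z=x+\ii\eta$, these equations give
\[
\partial_\eta\Big(|U|^2-\theta\sum_j|V_j|^2\Big)=-2\eta\theta\sum_j|V_j|^2 .
\]
Integrating from $\eta\ge0$ to $\infty$, we get $|U|^2>\theta\sum_j|V_j|^2\ge0$. Hence $\log U$ has a smooth branch with $\log U+n\theta\log z\to0$ at infinity. In particular $M(+\infty)=0$ and $M(-\infty)=n$.

For monotonicity we may assume, by continuity, that the $\lam_j$ are distinct. For real $\alpha$, the function $|U|\sin(\pi\theta M-\alpha)$ is the Gaussian convolution of $|\psi|\sin(\pi\theta N-\alpha)$. The latter has at most $d(\alpha):=\#\big((\alpha+\pi\mathbb Z)\cap(0,\pi\theta n)\big)$ sign changes, and Gaussian convolution does not increase the number of sign changes \cite{Kar}. If $M(x)<M(x')$ for some $x<x'$, a generic $\alpha$ between $\pi\theta M(x)$ and $\pi\theta M(x')$ would give at least $d(\alpha)+2$ sign changes. This is a contradiction.

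For the last claim, write $U_\tau(z)/\psi(z)=\E\psi(z+\sqrt\tau g)/\psi(z)$, with $g$ standard Gaussian. This ratio tends to $1$ uniformly on the ray $x+\ii[0,\infty)$, and $\log U_\tau-\log\psi$ vanishes at the infinite end of the ray.
\end{proof}

\subsection{Estimates: the steepest descent curve}\label{curve}

Let $\lam_1\ge\dots\ge\lam_n$ and $0\le K<n$. We set the $K$ largest entries aside and put
\[
\mu:=\theta\sum_{j>K}\delta_{\lam_j},\qquad \gamma:=\lam_{K+1},\qquad F(y):=y+\tau\int\frac{\mu(\dd\lam)}{y-\lam}.
\]
On $(\gamma,\infty)$, the function $F$ is strictly convex and tends to $+\infty$ at both ends. For $x>\min F$, let $y_-<y_+$ be the solutions of $F(y)=x$ in this interval, and let
\[
s:=\big(\tau/F'(y_+)\big)^{1/2}\ge\sqrt\tau,\qquad D:=(y_+-y_-)/s .
\]
As a function of $x$, $D$ increases continuously from $0$ to $\infty$. We call $x$ \emph{admissible} if $D\ge1$.

\emph{Standard units} are obtained by applying $y\mapsto(y-y_+)/s$ to all positions and dividing $\tau$ by $s^2$. This multiplies $I^\eps$ by $s^{kn\theta}$ and leaves $M$ unchanged. In standard units $y_+=0$, $y_-=-D$ and $\tau\le1$. Define
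\[
T(y):=\frac{x^2-(y-x)^2}{2\tau}-\int\log\Big(1+\frac y{|\lam|}\Big)\mu(\dd\lam),\qquad A(y):=\int\frac{\mu(\dd\lam)}{|y-\lam|^2}.
\]
Then $T'=(x-F)/\tau$, $T(0)=T'(0)=0$ and $-T''(0)=1/\tau-A(0)=1$. Consequently,
\begin{align}
T(y)&=-\frac{y^2}2-\int\mathsf r\Big(\frac y{|\lam|}\Big)\mu(\dd\lam),& \mathsf r(z)&:=\log(1+z)-z+\frac{z^2}2=\int_0^1\frac{z^3t^2\,\dd t}{1+tz},\label{T1}\\
T'(y)&=-y(y+D)G(y),& G(y)&:=\int\frac1{y-\lam}\,\frac{\mu(\dd\lam)}{|\lam|(|\lam|-D)}.\label{T2}
\end{align}
In particular $G(0)=1/D$, so that
\begin{equation}\label{third}
\int|\lam|^{-3}\mu(\dd\lam)\le1/D .
\end{equation}
The constants in the next lemma do not depend on $\mu$.

\begin{lem}\label{descent}
Let $x$ be admissible, and use standard units. There is a continuous function $h$, positive and analytic on $(-\infty,-D)$ and zero elsewhere, such that $T$ is real at $y(u):=u+\ii h(u)$. The function $E(u):=e^{T(y(u))}$ increases on $\R_-$ and decreases on $\R_+$. With $S:=\int hE'\,\dd u$, the following hold.
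\begin{itemize}
\item[(i)] $h(u)\le\sqrt3|u|$, and $-\frac12|y(u)|^2-C|y(u)|^3\le\log E(u)\le-\frac16|y(u)|^2$. For $u\ge-D$, we also have $|\log E(u)+u^2/2|\le|u|^3/(3D)$.
\item[(ii)] $hE\le2S$, and the part of the curve over $[-R,R]$ has length at most $C(1+R)^4$.
\item[(iii)] $\Re T(y(u)+\ii\delta)\le C-\frac1{12}|y(u)|^2$ for $0\le\delta\le\frac1{50}$.
\item[(iv)] If $\gamma<-D-1$, then $h(-D-\frac12)\ge\frac12$.
\item[(v)] For $0<\epsilon<1$, we have $\int_{\{h(u)\ge\epsilon|y(u)|\}}hE'\,\dd u\le C_\epsilon e^{-c_\epsilon D^2}S$.
\end{itemize}
\end{lem}

\begin{proof}
For $y=u+\ii v$ with $v>0$, let $\phi_\lam=\arg(y-\lam)$. The function
\[
v\longmapsto\frac{\Im T(y)}v=\frac{x-u}\tau-\int\frac{\phi_\lam}v\,\dd\mu
\]
has derivative $v^{-2}\int(\phi_\lam-\sin\phi_\lam\cos\phi_\lam)\dd\mu>0$. For $u\le-D$ its limit at infinity is positive. Its limit at $0$ is $-\infty$ if $u\le\gamma$, and $T'(u)$ otherwise. It therefore has a unique zero $h(u)$ when $u<-D$, and none when $u=-D$. This zero is analytic and bounded in $u$, and it tends to $0$ as $u\uparrow-D$. Along the curve $\Re T'=\partial_v\Im T>0$. Since $T'\cdot(1+\ii h')$ is real, we have for $u<-D$
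\begin{equation}\label{ode}
h'=-\frac{\Im T'}{\Re T'}=\frac{h\,(1/\tau-A(y))}{\Re T'},\qquad \frac{E'}E=\frac{|T'|^2}{\Re T'}=|T'|\,|y'(u)| .
\end{equation}
Together with \eqref{T2}, this gives the monotonicity of $E$.

(i) Let $u<-D$ and $y=y(u)=|y|e^{\ii\phi}$, with $\frac\pi2<\phi<\pi$. By \eqref{T1}, the argument of $\mathsf r(y/|\lam|)/y^2$ lies in $[0,\phi]$. Multiply $-T(y)/y^2$ by $e^{-\ii\phi}$ and take imaginary parts. As $T(y)<0$, we find
\[
|T(y)|\sin3\phi\ge\tfrac12|y|^2\sin\phi .
\]
Hence $\phi>2\pi/3$, and $|T(y)|\ge|y|^2/6$ because $\sin3\phi\le3\sin\phi$. For $u\ge-D$, the function $G(u)$ decreases and $(u+D)G(u)$ increases, so the latter lies between $1$ and $1+u/D$. Integrating \eqref{T2} gives the upper bound and the last claim in this range. The lower bound follows everywhere from \eqref{T1}, \eqref{third} and the inequality $\Re\mathsf r(z)\le C|z|^3$.

(ii) Let $u<-D$ be such that $h'(u)>0$, that is, $A(y)<1/\tau$. Then
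\[
\Re\frac{-T'(y)}y=\frac1\tau-\Re\int\frac{\dd\mu}{(y-\lam)|\lam|}\ge\frac1\tau-\frac{A(y)+A(0)}2=\frac{1+(1/\tau-A(y))}2\ge\sqrt{1/\tau-A(y)}.
\]
Since $|y|\ge1$, \eqref{ode} gives $h'\le hE'/E$. This inequality is trivial where $h'\le0$, so $h/E$ is nonincreasing. Therefore
\[
S\ge\frac{h(u)}{E(u)}\int_{-\infty}^uEE'=\frac12h(u)E(u).
\]
Moreover $|h'|\le2h(\log E)'-h'$, and the bound on the length follows from (i).

(iii) We have $\partial_v\Re T(u+\ii v)=v\,(1+A(0)-A(u+\ii v))$, and $A(0)-A(y)\le2|y|$ by \eqref{third}. With $\rho=|y(u)|+\delta$, the shift increases $\Re T$ by at most $\delta\rho(1+2\rho)$. We conclude by (i).

(iv) Let $y=y(-D-\frac12)$ and $\vartheta=\arctan(2\Im y)>0$. Along the segment from $-D$ to $y$,
\[
T(y)-T(-D)=\int(-z)\,G(z)\,(z+D)\,\dd z .
\]
Here $(z+D)\dd z$ has argument $-2\vartheta$, while $-z$ and $G(z)$ have arguments in $[-\vartheta,0]$. If $\vartheta<\pi/4$, the integral has negative imaginary part, which is impossible.

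(v) On the curve $|y|\ge D$, and so $|y-\lam|\le2|\lam||y|/D$ on the support of $\mu$. Hence
\[
\Im\big(yG(y)\big)=h\int\frac{|\lam|}{|y-\lam|^2}\,\frac{\mu(\dd\lam)}{|\lam|(|\lam|-D)}\ge\frac{hD}{4|y|^2},\qquad |T'(y)|\ge\frac{h^2D}{4|y|^2}.
\]
Suppose that $h(u)\ge\epsilon|y(u)|$, and follow the curve to the right for a length $\epsilon|y(u)|/4$. On this arc $h\ge\frac34\epsilon|y(u)|$ and $|T'|\ge\epsilon^2D/16$. By \eqref{ode}, and by (ii) applied at the end of the arc,
\[
E(u)\le\frac{3S}{\epsilon|y(u)|}\exp\big(-\epsilon^3D|y(u)|/64\big).
\]
The range $2^iD\le|u|\le2^{i+1}D$ thus contributes at most $C\epsilon^{-1}S\exp(-\epsilon^32^iD^2/64)$. We sum over $i\ge0$.
\end{proof}

\section{Edge limits for $\beta\to0$}\label{sec3}

\subsection{Formulation of the integrals}

Let $x$ be admissible, and use standard units. We consider points $x_l=x+\tau\xi_l$ with $\xi\in[0,\Xi]^k$. In the original units these are the points $x+(\tau/s)\xi_l$. Put
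\[
\cE:=\int E\,\dd u,\qquad \chi(y):=\prod_{j\le K}\Big(\frac{y-\lam_j}{1+|\lam_j|}\Big)^{-\theta}.
\]
The translation rule for $\cB$ gives
\begin{equation}\label{IJ}
I^\eps_\tau(\bx;\lam)=\frac{(2\pi)^{k/2}}{Z_{k,\beta}}\,\tau^{-\frac{\theta k(k-1)}2}\prod_l\big(c_0e^{-x\xi_l-\tau\xi_l^2/2}\big)\,J^\eps(\xi),
\end{equation}
where $c_0>0$ does not depend on $k,\eps,\xi$, and
\[
J^\eps(\xi):=\cE^{-k}\int\cB(\xi,y)\prod_{l<l'}(y_{l'}-y_l)^{2\theta}\prod_le^{T(y_l)}\chi(y_l)\,\dd y_l .
\]
The first factor in \eqref{IJ} tends to $1$ as $\theta\to0$. Let $\cJ$ be the linear combination of the $J^\eps$ which corresponds to $Q$.

We may move the contour of $y_l$ to $\{u+\ii\eps_l(h(u)+\eta_l):u\in\R\}$. Indeed, the graphs stay nested during the deformation. For $l<l'$, the argument of $y_{l'}-y_l$ is then taken in $(-\frac\pi2,\frac{3\pi}2)$ if $\eps_{l'}=1$, and in $(-\frac{3\pi}2,\frac\pi2)$ otherwise.

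The limit will be described by two positive measures. One lives on the real line, and the other on the region between the curve and its reflection:
\[
\nu(\dd u):=\frac{E(u)\,\dd u}\cE,\qquad \omega(\dd u\,\dd v):=\frac{E'(u)\,\mathbf 1_{|v|<h(u)}}{2\pi\theta\cE}\,\dd u\,\dd v .
\]
The mass of $\omega$ is $\mm:=S/(\pi\theta\cE)$. We also set $L(\xi):=\int e^{\xi u}\dd\nu$ and $N^K(u):=\#\{j\le K:\lam_j>u\}$. By Lemma \ref{descent}(i), $\cE$ and the variance of $\nu$ lie between two positive absolute constants, $S$ is bounded, and $L$ is bounded above and below on $[0,\Xi]$.

\subsection{Convergence of the integrals}

In this subsection, $o(1)$ refers to $\theta\to0$ with $K,k,\Xi$ fixed. It is uniform in $n,\lam,\tau,x$, subject to the stated bounds.

\begin{lem}\label{eval}
Assume that $x$ is admissible and that $\mm$ stays bounded. In standard units:
\begin{itemize}
\item[(a)] $J^\eps(\xi)=\prod_lL(\xi_l)+o(1)$. For $k=1$ this also holds for bounded complex $\xi$.
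\item[(b)] There is a real vector $\be$, with $|\be|^2\le\theta/\tau$, such that $|\nabla_\lam I^\eps-kI^\eps\be|\le C|I^+|$. For complex $\xi$ in a fixed small disc around $0$, $|\nabla_\lam\log U_\tau(x+\tau\xi)-\be|\le C$.
\item[(c)] With $c_l$ as in \eqref{cl},
\[
\cJ(\xi)=\int\cB_0(\xi,y)\prod_l\Big(\omega(\dd y_l)+\big(N^K(y_l)-2c_l\big)\nu(\dd y_l)\Big)+o(1).
\]
\end{itemize}
\end{lem}

\begin{proof}
We have $S=O(\theta)$. By Lemma \ref{descent}(i) and (ii), $hE=O(\theta)$, and $h\to0$ uniformly on bounded sets.

(a) Take $\eta_l=l/(50k)$. On these contours $|\log\chi(y)|\le C\theta\log(2+|y|)$. By Lemma \ref{descent}(ii) and (iii), the integrals converge absolutely with uniformly small tails. On bounded sets the contours stay apart, so $\chi$ and the factors $(y_{l'}-y_l)^{2\theta}$ tend to $1$ uniformly, and $\cB$ tends to $\cB_0$. We are left with the one-dimensional integrals $\cE^{-1}\int e^{T(y)+\xi y}\dd y$. Move the contour to the curve or its reflection, and integrate by parts. With $f'(y)=e^{\xi y}$, the integral equals $-\cE^{-1}\int E'(u)f(u\pm\ii h(u))\dd u$. This differs from $L(\xi)$ by at most $C\int hE'e^{|\xi||y(u)|}\dd u$, which is $O(\sqrt S)$ by the Cauchy--Schwarz inequality.

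(b) Let $\be_j=\theta/|\lam_j|$ for $j>K$, and $\be_j=0$ otherwise. Then $|\be|^2=\theta A(0)\le\theta/\tau$. Differentiating $I^\eps$ in $\lam_j$ inserts the factor $\sum_l\theta/(y_l-\lam_j)$. For $|\Im y|\ge\eta_1$ we have $|\lam|/|y-\lam|^2\le C(1+|y|)$. Thus, by \eqref{third},
\[
\sum_j\Big|\frac\theta{y-\lam_j}-\be_j\Big|^2\le\frac{K\theta^2}{\eta_1^2}+\theta|y|^2\int\frac{\dd\mu}{\lam^2|y-\lam|^2}\le C(1+|y|)^3 .
\]
The bounds used in (a) absorb this polynomial, and $|J^+|$ is bounded below by (a).

(c) The combination $\cJ$ contains a factor of order $\theta^{-k}$, so we must extract one factor $\theta$ from each variable exactly. Let $\Omega_l:=\{u+\ii v:|v|<h(u)+\eta_l\}$. In $\cJ$, the variable $y_l$ runs over the positively oriented boundary of $\Omega_l$.

Replace each $e^{T(y_l)}$ by $E(\Re y_l)$. For fixed $\theta<1/(K+1)$ and fixed data, the resulting error tends to $0$ with the $\eta_l$, by dominated convergence. Note here that the curve leaves the simple saddle $-D$ as an analytic arc, so $|\chi|$ is locally integrable along it. We choose the $\eta_l\le\theta^2$ so small that this error is at most $\theta$.

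We now apply Stokes' formula to $y_1,\dots,y_k$ in turn. At step $l$, the points $y_1,\dots,y_{l-1}$ lie inside $\Omega_l$, and the later ones lie outside its closure. Hence $f=\cB\prod_{l'>l}(y_{l'}-y)^{2\theta}$ is holomorphic in $y=y_l$ on $\overline\Omega_l$. The function
\[
\chi_l(y):=\chi(y)\prod_{l'<l}(y-y_{l'})^{2\theta}
\]
is holomorphic in $\Omega_l$ outside the following cuts: the half-lines $(-\infty,\lam_j]$ for $j\le K$, and for each $l'<l$ the vertical segment from $y_{l'}$ to the real axis, followed by $(-\infty,\Re y_{l'}]$. Its argument is $O(\theta)$. Across the real axis, its value below minus its value above is
\[
2\ii\pi\theta\,(N^K-2c_l)\,|\chi_l|\,(1+O(\theta)),
\]
and its jump across a vertical cut is $O(\theta)|\chi_l|$. Since $\bar\partial E(\Re y)=E'/2$, we obtain
\[
\frac1{2\ii\cE\sin\pi\theta}\oint_{\partial\Omega_l}E(\Re y)f\chi_l\,\dd y=\int f\,|\chi_l|\,\dd\Lambda_l,
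\]
where
\[
\Lambda_l=(1+O(\theta))\,\omega_l+(1+O(\theta))(N^K-2c_l)\,\nu+\Lambda_l' .
\]
Here $\omega_l$ has density $E'/(2\pi\theta\cE)$ on $\Omega_l$, and $\Lambda'_l$ is carried by the vertical cuts, with density $O(E(\Re y))$ with respect to length. The measure $\Lambda_l$ depends on $y_1,\dots,y_{l-1}$ but not on $f$, so Fubini's theorem lets us go on to the next variable.

Let $\widehat\Lambda_l:=e^{\Xi(\Re y)_+}|\Lambda_l|$. With this weight, $\omega_l-\omega$ and $\Lambda'_l$ have total variation $O(\theta)$, because $\eta_l\le\theta^2$ and $hE=O(\theta)$. By Lemma \ref{descent}(i) and the unimodality of $E$, uniformly in the earlier variables and in $z\in\C$,
\[
\widehat\Lambda_l(\C)\le C,\qquad \widehat\Lambda_l(|y-z|\le\rho)\le C\rho/\theta,\qquad \widehat\Lambda_l(|y|\ge R)\le Ce^{-cR^2}/\theta .
\]
The exponents in $\prod_l|\chi_l(y_l)|$ are $O(\theta)$, so these bounds show that this product is bounded in $L^2(\widehat\Lambda_1\cdots\widehat\Lambda_k)$. They also show that, outside a set of measure $O(\theta^3)$, every $|y_l|$ is at most $\theta^{-1/4}$, and every distance $|y_l-y_{l'}|$ ($l\ne l'$) or $|y_l-\lam_j|$ ($j\le K$) is at least $\theta^4$. The exceptional set is negligible by the Cauchy--Schwarz inequality. Off that set, $\prod_l|\chi_l|=1+O(\theta\log\frac1\theta)$, and Lemma \ref{bessel} replaces $\cB$ by $\cB_0$ at a cost $O(\theta^{1/4})$. This proves (c).
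\end{proof}

We now restate this in terms of the profile and of the ratio
\[
X_\tau(\bx;\lam):=Q_\tau(\bx;\lam)/I^+_\tau(\bx;\lam),
\]
neither of which depends on the units. In standard units, put
\[
\mm(\xi):=\frac1{L(\xi)}\int e^{\xi y}\omega(\dd y),\qquad P_j(\xi):=\frac1{L(\xi)}\int_{-\infty}^{\lam_j}e^{\xi u}\nu(\dd u)\quad(j\le K).
\]

\begin{Prop}\label{limit}
For admissible $x$ and small $\theta$, $M_\tau(x)$ stays bounded if and only if $\mm$ does. In that case
\begin{align}
M_\tau(x+\tau\xi)&=\mm(\xi)+\sum_{j\le K}P_j(\xi)+o(1),\label{Mform}\\
X_\tau(\bx)&=\sum_{\mathcal S\subset\{1,\dots,k\}}\ \prod_{l\in\mathcal S}\mm(\xi_l)\sum_{\substack{(j_l)_{l\notin\mathcal S}\\ \text{distinct}}}\ \prod_{l\notin\mathcal S}P_{j_l}(\xi_l)+O(e^{-cD^2})+o(1).\label{Xform}
\end{align}
The constant in the $O$ term depends only on $k$, $\Xi$ and the bound on $M_\tau(x)$, and not on $K$.
\end{Prop}

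\begin{proof}
We have $\int e^T\dd y=\int E(1+\ii h')\dd u=\cE-\ii S$ on the upper contour. On the shifted contour, $|\chi-1|\le C\theta(1+|y|)$. So for every admissible $x$, with $k=1$,
\[
J^+(0)=1-\ii\pi\theta\mm+O(\theta).
\]
Thus $\Re U_\tau>0$ on the half-line of admissible points. On it $\pi\theta M_\tau<\pi/2$, and $\pi\theta M_\tau(x)=\arctan(\pi\theta\mm)+O(\theta)$. This proves the first claim. For $k=1$ we have $Q=|U|\,[M]$, and \eqref{Mform} follows from Lemma \ref{eval}.

For \eqref{Xform}, expand the product in Lemma \ref{eval}(c), and let $\mathcal S$ be the set of variables integrated against $\omega$. Since $e^{\Xi u_+}$ is nondecreasing, $\int_{-\infty}^{\lam_j}e^{\Xi u_+}\dd\nu\le CP_j(0)$. By \eqref{Mform}, each factor therefore has weighted mass at most $C(1+M_\tau(x))$. The variables of $\mathcal S$ have real part at most $-D$, so they contribute to $c_l$ only when $y_l<-D$. Removing them from the $c_l$ costs $O(e^{-cD^2})$. We then symmetrize in the remaining variables. By \eqref{sym} at $\theta=0$, their weight becomes the number of families of distinct indices $j_l\le K$ with $\lam_{j_l}>y_l$. The resulting measure, summed over $\mathcal S$, is symmetric, so $\cB_0$ may be replaced by $e^{\xi\cdot y}$. Dividing by $J^+(\xi)$ gives \eqref{Xform}.
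\end{proof}

The next lemma explains why no assumption on the source is needed. Wherever the profile is bounded, removing finitely many entries separates the two saddle points.

\begin{lem}\label{chooseK}
Let $m_0>0$ and $D_0\ge1$. For every $K\ge K(m_0,D_0)$ and all sufficiently small $\theta$, the inequality $M_\tau(x;\lam)\le m_0$ implies that $x$ is admissible and $D\ge D_0$.
\end{lem}

\begin{proof}
Let $x_0$ be the point at which $D=D_0$. Since $M_\tau$ is nonincreasing, it is enough to show that $M_\tau(x_0)>m_0$. Suppose the contrary, and use the standard units of $x_0$. Then $\mm$ is bounded, so $hE=O(\theta)$. By Lemma \ref{descent}(i), $E\ge c(D_0)>0$ on $[-D_0-2,-D_0]$. For small $\theta$, Lemma \ref{descent}(iv) forces $\gamma\ge-D_0-1$. Hence $P_j(0)\ge c'(D_0)>0$ for all $j\le K$, and \eqref{Mform} gives $M_\tau(x_0)\ge Kc'(D_0)+o(1)$. This exceeds $m_0$ when $K$ is large.
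\end{proof}

We shall also need a local length scale which does not depend on $K$. Define $\sigma=\sigma_\tau(x;\lam)$ by
\[
\sigma^{-2}:=\tau^{-1}+\partial_x^2\log|U_\tau(x;\lam)| .
\]
By \eqref{IJ}, Lemma \ref{eval}(a) and Cauchy's estimates, $\tau^2\sigma^{-2}=\operatorname{Var}(\nu)+o(1)$ in standard units. So when $M_\tau(x)$ is bounded and $\theta$ is small, $\sigma$ is well defined, and in the original units
\begin{equation}\label{sigma}
c\,\tau/s\le\sigma\le C\,\tau/s
\end{equation}
with absolute constants.

\subsection{Uniform control of the weight}

We now pass from the integrals to the particles.

\begin{Prop}\label{transfer}
Let $\theta\to0$. Assume that $M_1(x;a)$ stays bounded, and put $\sigma_0=\sigma_1(x;a)$. Let $x^{(1)}\ge\dots\ge x^{(d)}$ lie in $[x,x+\Xi\sigma_0]$, with $d$ and $\Xi$ fixed. Let $(\cN_1,\dots,\cN_d)$ be a random vector with finite exponential moments such that, for every $k$ and all $i_1\le\dots\le i_k$,
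\[
X_1(x^{(i_1)},\dots,x^{(i_k)};a)\longrightarrow\E\prod_{l=1}^k(\cN_{i_l}-l+1).
\]
Then $(N(x^{(i)}))_{i\le d}$ converges in law to $(\cN_i)_{i\le d}$.
\end{Prop}

\begin{proof}
We fix $K$ by Lemma \ref{chooseK}, with $D_0=1$ and $m_0=1+\sup M_1(x;a)$. Let $R:=\exp(\theta^{-1/2})$. Then $R^\theta\to1$, while $R$ exceeds every power of $1/\theta$.

\emph{Step 1: short times.} We first prove the statement for the process run during a time $\tau$ instead of $1$, under the extra assumption $\tau\le2R\sigma^2$. By \eqref{sigma}, the value of $\tau$ in standard units lies between $c/R$ and $1$. The power of $\tau$ in \eqref{IJ} therefore tends to $1$, and Lemma \ref{eval}(a) gives
\begin{equation}\label{factor}
I^\eps_\tau(\bx)=(1+o(1))\prod_l|U_\tau(x_l)| .
\end{equation}
Let $Y_i:=\psi(x^{(i)}+\ii0;\lam(\tau))/U_\tau(x^{(i)};\lam(0))$. By Proposition \ref{tool} and \eqref{factor}, $\E Y_i=1$ and $\E|Y_i|^k\to1$ for every even $k$. Hence $Y_i\to1$ in every $L^p$, $p<\infty$.

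By the Markov property, $U_{\tau-t}(x^{(i)};\lam(t))/U_\tau(x^{(i)};\lam(0))$ is the martingale closed by $Y_i$. By Doob's inequality it stays within $o(1)$ of $1$, with probability tending to one. Its continuous argument then stays small. The last claim of Lemma \ref{prof} shows that $\theta N(x^{(i)})\to0$ in probability.

With all functions evaluated at $x^{(i)}$, put
\[
W_i:=|Y_i|\,[N],\qquad \widetilde W_i:=|Y_i|\cos(\pi\theta N)=\Re\big(Y_i\,e^{-\ii\pi\theta M_\tau}\big).
\]
Then $\widetilde W_i\to1$ in every $L^p$. By \eqref{duality} and \eqref{factor},
\[
\E\prod_{l=1}^k\Big(W_{i_l}\cos\big(\pi\theta(l-1)\big)-[l-1]\,\widetilde W_{i_l}\Big)\longrightarrow\E\prod_{l=1}^k(\cN_{i_l}-l+1).
\]
Take all indices equal and $k$ even. H\"older's inequality gives $\|W_i\|_k^k\le C(1+\|W_i\|_k)^{k-1}$, so all moments of $W_i$ are bounded. By induction on the degree, all mixed moments of $(W_i)$ converge to those of $(\cN_i)$, and hence $(W_i)\to(\cN_i)$ in law. Finally, $\theta N\to0$ and $|Y_i|\to1$ imply that $N(x^{(i)})=(1+o(1))W_i$ in probability.

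\emph{Step 2: reduction to short times.} If $R\sigma_0^2\ge1$, Step 1 applies directly. Otherwise let $\tau_*:=R\sigma_0^2<1$. We run \eqref{DBM} up to time $1-\tau_*$, and evaluate all functions at $(\tau,\lam)=(1-t,\lam(t))$. We stop earlier if $M_\tau(x)$ has moved by $1$, or if $\sigma_0^2\partial_x^2\log|U_\tau(x)|$ has moved by $\frac12$.

Until then, $M_\tau(x)\le m_0$ and $\frac12\le\sigma_0^2/\sigma^2\le2$. In particular $1/s\le C\sigma_0/\tau$ by \eqref{sigma}. In the original units, Lemma \ref{eval}(b), Cauchy's estimates and the inequality $s\ge\sqrt\tau$ give
\[
|\nabla\log I^+|+|\nabla\log U|\le\frac C{\sqrt\tau},\qquad |\nabla X|\le\frac{C}{\theta^ks},
\]
\[
|\Im\nabla\log U|+\sigma_0|\partial_x\nabla\log U|+\sigma_0^2|\partial_x^2\nabla\log U|\le\frac Cs,
\]
where $\nabla=\nabla_\lam$. The vector $\be$ has dropped out of the last two bounds because it is real and is the same for all signs and all $\xi$. Since $Q$, $I^+$ and $U$ are martingales,
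\[
\dd X=\nabla X\cdot(\dd B-\nabla\log I^+\dd t),\qquad \dd\log U=\nabla\log U\cdot\dd B-\tfrac12\nabla\log U\cdot\nabla\log U\,\dd t .
\]
Take the imaginary part of the second equation, or differentiate it twice in $x$. We see that each of the processes $X$, $M_\tau(x)$ and $\sigma_0^2\partial_x^2\log U$ has quadratic variation and total drift bounded respectively by
\[
C\theta^{-2k}\int_{\tau_*}^\infty\frac{\sigma_0^2}{\tau^2}\,\dd\tau=\frac{C\theta^{-2k}}R\qquad\text{and}\qquad C\theta^{-k}\int_{\tau_*}^\infty\frac{\sigma_0}{\tau^{3/2}}\,\dd\tau=\frac{2C\theta^{-k}}{\sqrt R}.
\]
Both tend to $0$. So with probability tending to one there is no early stop, and each of these countably many processes changes by $o(1)$ in probability.

Realize the systems for all $n$ on one probability space. Every subsequence has a further subsequence along which these convergences hold almost surely. Along it, the hypotheses of Step 1 hold almost surely for the source $\lam(1-\tau_*)$ and the time $\tau_*$. The Markov property and dominated convergence complete the proof.
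\end{proof}

\subsection{Identification of the limits}

\begin{proof}[Proof of Theorem \ref{count}]
Let $m<\infty$. Fix $D_0\ge1$, and take $K\ge D_0$ as in Lemma \ref{chooseK}. For $j\le K$, deleting $a_j$ and replacing $K$ by $K-1$ changes neither $\mu$ nor the measures $\nu$ and $\omega$. Subtracting the two instances of \eqref{Mform}, we get
\[
p_j(x_n)=P_j(0)+o(1).
\]
This gives the stated properties of the $p_j$, and $\mm\to m-\sum_{j\le K}p_j$ along the subsequence. At $\xi=0$, the main term of \eqref{Xform} is the $k$-th factorial moment of the independent sum $\sum_{j\le K}\operatorname{Bernoulli}(P_j(0))+\operatorname{Poisson}(\mm)$. Let $n\to\infty$ and then $D_0\to\infty$. It follows that $X_1(x_n,\dots,x_n)$ converges to the $k$-th factorial moment of the announced law, and Proposition \ref{transfer} applies.

Let $m=\infty$. For any $m'>0$, choose $x_n'\ge x_n$ with $M(x'_n)=m'$. By the first part, $N(x'_n)$ is tight, and all its limit laws have mean $m'$ and variance at most $m'$. Since $N(x_n)\ge N(x'_n)$ and $m'$ is arbitrary, Chebyshev's inequality concludes.
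\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $x(u)=b_n+\ell_nu$. Suppose that $N(x(u))$ converges in law to a variable with mean $H(u)<\infty$. By Theorem \ref{count}, every limit point of $M(x(u))$ is finite and equal to $H(u)$. This proves that the condition is necessary.

Assume conversely that $M(x(u))\to H(u)$ for all $u$. Fix $u_0$ and take $x=x(u_0)$, $\tau=1$. By Lemma \ref{chooseK}, we can let $K=K_n\to\infty$ so slowly that $D\to\infty$, that \eqref{sigma} holds, and that the errors in \eqref{Mform} and \eqref{Xform} tend to $0$ for all $k$ and $\Xi$. The point $x(u)$ corresponds to $\xi=\ell_ns(u-u_0)$. Along a subsequence,
\[
\ell_ns\to c\in[0,\infty],\qquad \tilde a_j:=\frac{a_j-y_+}s\to\tilde\alpha_j\in[-\infty,\infty]\quad\text{for all }j .
\]
By Lemma \ref{descent}(i), $\nu$ tends to the standard Gaussian law, with uniform Gaussian tails. Hence $P_j(\xi)\to\Phi(\tilde\alpha_j-\xi)$. In particular $\sum_j\Phi(\tilde\alpha_j)\le H(u_0)$, so $\tilde\alpha_j\to-\infty$. We also have
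\[
|\mm(\xi)|\le Ce^{-\xi D},\qquad \sum_{j_0<j\le K}P_j(\xi)\le Ce^{\xi\tilde a_{j_0}} .
\]
Therefore, locally uniformly in $\xi>0$,
\begin{equation}\label{gausslimit}
M(x+\xi/s)\longrightarrow\sum_j\Phi(\tilde\alpha_j-\xi).
\end{equation}

\emph{The case $c=\infty$ does not occur.} If $c=\infty$, the monotonicity of $M$ and the continuity of $H$ show that the right side of \eqref{gausslimit} equals $H(u_0)$ for every $\xi>0$. Then every $\tilde\alpha_j$ is infinite, and $H(u_0)$ is an integer. Thus $\ell_n=O(\sigma_1(x(u_0)))$ whenever $H(u_0)\notin\mathbb Z$, and such a $u_0$ exists.

To extend this bound to all points, let $u<u'$ and take a fixed $K$ for which $x(u-1)$ is admissible. The function $x\mapsto s^{-2}=F'(y_+(x))$ is positive, increasing and concave, since both $F'$ and $y_+$ are increasing and concave. Its values at $x(u)$ and $x(u')$ therefore differ by a factor of at most $1+u'-u$. By \eqref{sigma}, $c<\infty$ for every choice of $u_0$.

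\emph{The case $0<c<\infty$.} Put $\varsigma=1/c$ and $\alpha_j=u_0+\varsigma\tilde\alpha_j$. By \eqref{gausslimit}, $H(u)=\sum_j\Phi((\alpha_j-u)/\varsigma)$ for $u>u_0$. No $\alpha_j$ equals $+\infty$, since $H(+\infty)=0$, and we discard those equal to $-\infty$. For $u_1\ge\dots\ge u_k>u_0$, \eqref{Xform} and the bounds above give
\[
X_1(x(u_1),\dots,x(u_k))\to\sum_{(j_l)\text{ distinct}}\prod_l\Phi\Big(\frac{\alpha_{j_l}-u_l}\varsigma\Big)=\E\prod_l\big(\cP((u_l,\infty))-l+1\big),
\]
where $\cP=\sum_j\delta_{\alpha_j+\varsigma g_j}$. Proposition \ref{transfer} gives convergence to $\cP$ on $(u_0,\infty)$.

\emph{The case $c=0$.} For $u>u_0$ and $\xi>0$, monotonicity and \eqref{gausslimit} give $H(u)\ge\Phi(\tilde\alpha_1-\xi)$. Letting $u\to\infty$, we get $\tilde\alpha_1=-\infty$. Hence $\max_jP_j\to0$, and the condition that the indices be distinct is negligible in \eqref{Xform}. It follows that $X_1(x(u_1),\dots,x(u_k))\to\prod_lH(u_l)$. By Proposition \ref{transfer}, the limit on $(u_0,\infty)$ is the Poisson process with mean function $H$.

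To find the form of $H$, let $\varrho_n$ be the image of $\omega+N^K\nu$ under $y\mapsto-\ell_nsy$. These measures have bounded mass. By \eqref{Mform},
\[
H(u)=\lim\int e^{-(u-u_0)v}\varrho_n(\dd v),\qquad u>u_0 .
\]
For large $n$ they are carried by the sector $|\arg v|\le\pi/3$, by Lemma \ref{descent}(i), and there the integrand vanishes at infinity. By Lemma \ref{descent}(v), any vague limit is carried by $[0,\infty)$. It has no atom at $0$, since $H(+\infty)=0$. So $H$ has the first form of the theorem on $(u_0,\infty)$.

\emph{Uniqueness.} Take $u_0$ with $H(u_0)>0$, and let $\varphi_\varsigma$ be the centered Gaussian density with variance $\varsigma^2$. If $-H'=\varphi_\varsigma*\rho$ on $(u_0,\infty)$ for a positive measure $\rho$, then $\rho$ is determined by $H$ and $\varsigma$, by uniqueness of Laplace transforms. The second form of the theorem gives the atomic measure $\rho=\sum_j\delta_{\alpha_j}$. The first form, or the second form with a larger parameter than $\varsigma$, would give an absolutely continuous $\rho$. So the two forms exclude each other, and their parameters are unique. They therefore depend neither on the subsequence nor on $u_0$. Letting $u_0\to-\infty$ ends the proof.
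\end{proof}

\subsection{The regular case: explicit constants}

\begin{proof}[Proof of Corollary \ref{BBPcor}]
Take $K=r$, $\tau=1$ and $x=b_n+\ell_nu=x_c+\kappa w$, where $w=\zeta^2+u/(2\zeta)$. In the original units $T'=x-F$, and Taylor's formula gives, for complex $|z|\le4\zeta$,
\[
T(y_c+z/\kappa)-T(y_c)=wz-\frac{z^3}3+O\Big(\frac{|z|^4}{\kappa(y_c-a_{r+1})}\Big).
\]
The remainder is $o(1)$ by assumption. By Cauchy's estimates, its $i$-th derivative is $o(\zeta^{-i})$ on $|z|\le2\zeta$. Hence
\[
\kappa(y_\pm-y_c)=\pm\zeta+O(\zeta^{-2}),\qquad s^{-2}\sim2\zeta\kappa^2,\qquad D\sim(2\zeta)^{3/2}\to\infty,
\]
and
\[
T(y_+)-T(y_-)=\tfrac43w^{3/2}+o(1)=\log\frac1{\pi\beta}+u+o(1).
\]

We pass to standard units. Then $\cE\to\sqrt{2\pi}$, $P_j(0)\to\Phi(\alpha_j)$ and $E(-D)\sim\pi\beta e^{-u}$. Moreover
\[
T(y)=T(-D)+\big(\tfrac12+o(1)\big)(y+D)^2\qquad\text{uniformly for }|y+D|\le\sqrt D .
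\]
Parametrize the complex part of the curve by $t=T(-D)-\log E\in(0,\infty)$, so that $S=E(-D)\int_0^\infty he^{-t}\dd t$. Until the curve leaves this disc, $h=(1+o(1))\sqrt{2t}$. Afterwards $t\ge D/3$, and $h\le C(D+\sqrt t)$ by Lemma \ref{descent}(i). Thus $S\sim\sqrt{\pi/2}\,E(-D)$, and
\[
\mm=\frac S{\pi\theta\cE}\longrightarrow e^{-u}.
\]

By Propositions \ref{limit} and \ref{transfer}, $N(x)$ converges in law to the independent sum $\operatorname{Poisson}(e^{-u})+\sum_{j\le r}\operatorname{Bernoulli}(\Phi(\alpha_j))$. The probability that this sum vanishes is the announced limit. If $r=0$ or all $\alpha_j=-\infty$, then $M(b_n+\ell_nu)\to e^{-u}$ by \eqref{Mform}, and Theorem \ref{main} gives the Poisson process.
\end{proof}

\end{document}
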